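\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\hw}{{(\mathrm{hw})}}
\newcommand{\cg}{{(\mathrm{cg})}}

\title{A short proof of the covariance approximation theorem for spatio-temporal coarse-grained Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Events from a spatio-temporal Hawkes process are often recorded only as counts per space-time bin. Uda and Koyama introduced a coarse-grained Hawkes process as a model for such counts. They proved that its autocovariance matches that of the true counts up to a spatial error and an error of third order in the temporal bin width. We give a short, self-contained proof of this theorem and of their results on the mean. Coarse-graining in time inserts an orthogonal projection between consecutive factors in a product of convolution operators. When the projections are removed one at a time, each change is an inner product of two projection errors, and the third order follows from the Cauchy--Schwarz inequality. The resulting bound holds for all bin sizes. It also extends the theorem to temporal kernels of bounded variation.
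\end{abstract}

\section{Introduction}

Earthquakes, crimes and many other events raise the chance of further events nearby. The Hawkes process \cite{hawkes} is the standard model of this effect, and its spatio-temporal form is widely used in seismology \cite{ogata} and criminology \cite{mohler}. The model is formulated in terms of exact times and locations, whereas the available data may be counts per time interval and region.

One response is to keep the continuous model and adapt the inference, by imputing the missing event times \cite{shlomovich} or by fitting the spectrum of the counts \cite{cheysson}. Another is to use a discrete-time model and show that it is close to the continuous one. Kirchner \cite{kirchner} proved convergence of integer-valued autoregressions to Hawkes processes, and Coutin and Khabou \cite{coutin} obtained strong error bounds for a discrete-time scheme. Koyama \cite{koyama} introduced a coarse-grained process that retains the excitation between events in the same bin. Uda and Koyama \cite{UK} extended it to space and time.

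The main theoretical result of \cite{UK}, Theorem~3 there, compares the autocovariance of the coarse-grained process with that of the binned Hawkes process. The only earlier proof that we know is the original one. It expands each covariance as a double series whose terms are products of a temporal and a spatial factor. It then compares discrete and continuous convolution powers entry by entry, expands the temporal factor bin by bin, and separates cases according to the bin, the lag and the two convolution orders. This takes eleven lemmas in addition to the covariance formulas.

We keep the double series and replace its analysis by three short lemmas. The essential change is in the temporal factor. In the continuous model this factor has the form $\langle u,B_1B_2\cdots B_kv\rangle$, where $u$ and $v$ are indicators of time bins and each $B_s$ is a convolution. In the coarse-grained model it is
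\[
\langle u,B_1PB_2\cdots PB_kv\rangle,
\]
where $P$ is the orthogonal projection onto step functions. Since $I-P=(I-P)^2$, deleting one $P$ changes this number by an inner product of two projection errors. For bins of width $h$, each of these errors has norm $O(h^{3/2})$. This gives the order $h^3$ for all lags and all convolution orders at once.

The tools are classical. That a linear functional of a Galerkin approximation has an error equal to a product of two approximation errors is a standard principle in the numerical analysis of integral equations. It is closely tied to the superconvergence of iterated Galerkin solutions \cite{sloan,GJS}. Our derivation of the moments adapts the martingale argument of Bacry, Dayri and Muzy \cite{BDM}, as does that of \cite{UK}. Our spatial estimate is an operator form of the telescoping in \cite[Lemmas~2 and~9]{UK}. The contribution here is to recognize temporal coarse-graining as a Galerkin projection and to build the proof on that fact. No result of \cite{koyama} or \cite{UK} is assumed.

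Section~\ref{sec.hawkes} fixes the assumptions. Section~\ref{sec.cg} defines the coarse-grained process and states the results, and Section~\ref{sec.discussion} notes some extensions. The estimates are proved in Appendix~\ref{app.proofs} and the moment formulas in Appendix~\ref{app.moments}.

\section{Spatio-temporal Hawkes processes}\label{sec.hawkes}

We work under the assumptions of \cite{UK}. Let $A\subset\R^q$ be a bounded Borel set of volume $|A|>0$. A spatio-temporal Hawkes process is a point process $\{(t_e,x_e)\}$ on $\R\times A$ with conditional intensity
\begin{equation}\label{eq.intensity}
\lambda(t,x)=\mu(x)+\sum_{t_e<t}\phi(t-t_e)f(x,x_e).
\end{equation}
Here $\mu$, $\phi$ and $f$ are nonnegative Borel functions, $\mu$ and $\phi$ are bounded, $\phi$ vanishes on $(-\infty,0)$, and
\[
\alpha:=\int_{\R}\phi(t)\,dt<1 .
\]
For all $x,y,z\in A$, the spatial kernel satisfies
\begin{gather}
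\int_A f(x',y)\,dx'=\int_A f(x,y')\,dy'=1,\label{eq.normal}\\
|f(x,y)-f(x,z)|\le L_y\|y-z\|_2 .\label{eq.lip}
\end{gather}
Averaging Eq.~\eqref{eq.lip} over $z$ shows that $\|f\|_\infty\le|A|^{-1}+L_y\diam A$.

The temporal kernel is also assumed to satisfy
\begin{equation}\label{eq.sobolev}
\phi\in W^{1,2}(\R_{\ge0}),
\end{equation}
which allows a jump at the origin. We use this condition only to bound the modulus of continuity
\[
\omega(h):=\sup_{|\tau|\le h}\|\phi(\cdot+\tau)-\phi\|_{L^2(\R)} .
\]
By symmetry it suffices to consider $0\le\tau\le h$. The difference $\phi(t+\tau)-\phi(t)$ vanishes for $t<-\tau$, is at most $\|\phi\|_\infty$ on $[-\tau,0)$, and equals $\int_0^\tau\phi'(t+s)\,ds$ for $t\ge0$. Hence
\begin{equation}\label{eq.omega}
\omega(h)^2\le h\|\phi\|_\infty^2+h^2\|\phi'\|_{L^2(\R_{\ge0})}^2 .
\end{equation}

All processes below are stationary in time, with a finite mean number of events per unit time. We write $\bar\lambda(x)=\E[\lambda(t,x)]$. For a deterministic function $g$, let
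\[
M(g)=\sum_e g(t_e,x_e)-\iint g\lambda\,dx\,dt .
\]
The one fact that we import from point process theory is the isometry for compensated integrals (see \cite[Chapter~14]{DVJ}): if $g,g'\in L^1\cap L^2(\bar\lambda\,dx\,dt)$, then
\begin{equation}\label{eq.isometry}
\E[M(g)]=0,\qquad \E[M(g)M(g')]=\iint gg'\bar\lambda\,dx\,dt .
\end{equation}

\section{Spatio-temporal coarse-grained Hawkes processes}\label{sec.cg}

\subsection{Definition and moment formulas}

Let $h=\Delta t$ be the temporal bin width, and put $J_n=((n-1)h,nh]$ for $n\in\mathbb Z$. Let $S_1,\dots,S_d$ be a Borel partition of $A$, and let $p_j$ be a probability density on $S_j$. The binned Hawkes count $X^\hw_{i,n}$ is the number of events in $J_n\times S_i$. Define
\begin{gather*}
\mu_i=\int_{S_i}\mu(x)\,dx,\qquad
\phi_k=\frac1h\int_{J_k}\int_{J_0}\phi(t-s)\,ds\,dt,\\
f_{ij}=\int_{S_i}\int_{S_j}f(x,y)p_j(y)\,dy\,dx .
\end{gather*}

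\begin{dfn}[\cite{UK}]\label{dfn.cg}
Let $\bm X^\cg_n=(X^\cg_{i,n})_{i\le d}$, $n\in\mathbb Z$, have nonnegative integer entries, and put
\[
\lambda_{i,n}=\mu_ih+\sum_{k\le n}\sum_{j=1}^d\phi_{n-k}f_{ij}X^\cg_{j,k},
\qquad \Delta\bm M_n=\bm X^\cg_n-\bm\lambda_n .
\]
The sequence is a \emph{spatio-temporal coarse-grained Hawkes process} if, with $H_n=\sigma(\bm X^\cg_k:k\le n)$,
\[
\E[\Delta\bm M_n\mid H_{n-1}]=\bm 0,\qquad
\E[\Delta\bm M_n\Delta\bm M_n^T\mid H_{n-1}]=\operatorname{diag}(\E[\bm\lambda_n\mid H_{n-1}]).
\]
\end{dfn}

We describe both processes by operators on test functions. For $u\in L^1\cap L^\infty(\R)$ and a bounded Borel function $a$ on $A$, set
\begin{align*}
Ku(s)&=\int_\R\phi(t-s)u(t)\,dt, & Pu&=\frac1h\int_{J_n}u\quad\text{on }J_n,\\
Ga(y)&=\int_A f(x,y)a(x)\,dx, & Qa&=\int_{S_j}a\,p_j\quad\text{on }S_j .
\end{align*}
The coarse-grained kernels are the matrices of $\tilde K:=PK$ and $\tilde G:=QG$ acting on step functions:
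\begin{equation}\label{eq.matrices}
\tilde K\bm 1_{J_n}=\sum_{k\le n}\phi_{n-k}\bm 1_{J_k},\qquad
\tilde G\bm 1_{S_i}=\sum_{j=1}^d f_{ij}\bm 1_{S_j}.
\end{equation}
We write $\langle\cdot,\cdot\rangle$ for the integral of a product, over $\R$ or over $A$, and use the following elementary facts throughout.
\begin{itemize}
\item $K$ and its adjoint $K^*$ are convolutions with $\phi(-\,\cdot)$ and $\phi$. They have norm at most $\alpha$ on $L^1$ and on $L^2$, and at most $\|\phi\|_\infty$ from $L^1$ to $L^\infty$.
\item $P$ is an orthogonal projection on $L^2$ and a contraction on $L^1$. Moreover, $\int Ku=\int\tilde Ku=\alpha\int u$.
\item $Q$ is a contraction for the supremum norm. By Eq.~\eqref{eq.normal}, $G$ is a contraction for both the supremum norm and the $L^1$ norm.
\end{itemize}
Finally, define
\[
\Lambda(a)=\sum_{l\ge0}\alpha^l\langle\mu,G^la\rangle,\qquad
\tilde\Lambda(a)=\sum_{l\ge0}\alpha^l\langle\mu,\tilde G^la\rangle .
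\]

\begin{prop}\label{prop.moments}
We have $\Lambda(w)=\langle\bar\lambda,w\rangle$ for every bounded Borel function $w$ on $A$. Let $u=\bm 1_{J_n}$, $v=\bm 1_{J_{n+p}}$, $a=\bm 1_{S_i}$ and $b=\bm 1_{S_j}$, and put
\begin{align*}
T_{lm}&=\langle K^lu,K^mv\rangle, & W_{lm}&=\Lambda(G^la\cdot G^mb),\\
\tilde T_{lm}&=\langle \tilde K^lu,\tilde K^mv\rangle, & \tilde W_{lm}&=\tilde\Lambda(\tilde G^la\cdot\tilde G^mb).
\end{align*}
Then
\begin{align*}
\E[X^\hw_{i,n}]&=h\Lambda(a), & \Cov(X^\hw_{i,n},X^\hw_{j,n+p})&=\sum_{l,m\ge0}T_{lm}W_{lm},\\
\E[X^\cg_{i,n}]&=h\tilde\Lambda(a), & \Cov(X^\cg_{i,n},X^\cg_{j,n+p})&=\sum_{l,m\ge0}\tilde T_{lm}\tilde W_{lm}.
\end{align*}
\end{prop}

These are the moment formulas of \cite{UK} in operator notation. Appendix~\ref{app.moments} proves them for both processes by one argument.

\subsection{Asymptotic analysis of the moments}

Let $r=\max_i\diam S_i$ and $|S|=\max_i|S_i|$. The regularity condition of \cite{UK} on the partition is $\diam S_i\le C_r|S_i|^{1/q}$ for all $i$. We need only its consequence
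\begin{equation}\label{eq.regular}
r\le C_r|S|^{1/q}.
\end{equation}
The letter $C$ denotes constants that depend only on $\alpha$, $\|\phi\|_\infty$, $\|\mu\|_\infty$, $L_y$, $|A|$ and $\diam A$. Constants in $O$ terms may also depend on $C_r$ and $\|\phi'\|_{L^2(\R_{\ge0})}$. None depends on $h$, $i$, $j$, the lag or the densities $p_j$, and the partition enters only through $C_r$.

\subsubsection{First-order properties}

Write $\varepsilon_i=\E[X^\cg_{i,n}]-\E[X^\hw_{i,n}]$. The next two statements are Theorems~1 and~2 of \cite{UK}.

\begin{thm}\label{thm.mean}
For each $i$, we have $|\varepsilon_i|\le Chr|S_i|$. In particular, $\varepsilon_i=O(\Delta t\,|S|^{1/q}|S_i|)$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop.moments}, $\varepsilon_i=h(\tilde\Lambda-\Lambda)(\bm 1_{S_i})$. Apply Lemma~\ref{lem.space} of Appendix~\ref{app.proofs}.
\end{proof}

\begin{thm}\label{thm.exact}
If $p_j=\bar\lambda/\int_{S_j}\bar\lambda$ on $S_j$ for every $j$, then $\varepsilon_i=0$ for every $i$.
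\end{thm}
\begin{proof}
This choice gives $\Lambda\circ Q=\Lambda$. Therefore
\[
\Lambda(a)=\langle\mu,a\rangle+\alpha\Lambda(Ga)=\langle\mu,a\rangle+\alpha\Lambda(\tilde Ga),
\]
and iteration yields $\Lambda=\tilde\Lambda$.
\end{proof}

\subsubsection{Second-order properties}

For a lag $p\ge0$, write
\[
D_{ij}(p)=\Cov(X^\cg_{i,n},X^\cg_{j,n+p})-\Cov(X^\hw_{i,n},X^\hw_{j,n+p}).
\]
Equation~\eqref{eq.main} below is Theorem~3 of \cite{UK}.

\begin{thm}\label{thm.cov}
For all $i$, $j$ and $p\ge0$, as $\Delta t\to0$ and $|S|\to0$,
\begin{equation}\label{eq.main}
D_{ij}(p)=
\begin{cases}
O((\Delta t)^3|S_i|^2)+O(\Delta t\,|S_i||S|^{1/q}), & p=0,\ i=j,\\[1mm]
O((\Delta t)^3|S_i||S_j|)+O((\Delta t)^2|S_i||S_j||S|^{1/q}), & \text{otherwise}.
\end{cases}
\end{equation}
More precisely, for every $h>0$ and every partition, and without conditions \eqref{eq.sobolev} and \eqref{eq.regular},
\begin{equation}\label{eq.bound}
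|D_{ij}(p)-\delta_{p,0}\delta_{i,j}\varepsilon_i|\le Ch^2|S_i||S_j|\bigl(\omega(h)^2+r\bigr).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app.second}. Equation~\eqref{eq.bound} shows that the exceptional term in the variance comes from the error $\varepsilon_i$ in the mean. Theorem~\ref{thm.exact} removes this term, so Eqs.~\eqref{eq.omega}, \eqref{eq.regular} and \eqref{eq.bound} also give Corollary~3 of \cite{UK}.

\begin{cor}
If the densities $p_j$ are chosen as in Theorem~\ref{thm.exact}, then the second line of Eq.~\eqref{eq.main} holds for all $i$, $j$ and $p\ge0$.
\end{cor}

\section{Discussion}\label{sec.discussion}

The proof shows that the temporal error is controlled by $h^2\omega(h)^2$, so no derivative of $\phi$ is needed. If $\phi$ has finite total variation $V$ on $\R$, then $\|\phi(\cdot+\tau)-\phi\|_1\le V|\tau|$, and hence $\omega(h)^2\le\|\phi\|_\infty Vh$. Equation~\eqref{eq.main} therefore also holds for histogram kernels and for truncated exponential kernels, with constants that depend on $V$.

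Under condition \eqref{eq.sobolev}, the first term in Eq.~\eqref{eq.omega} is due to the jump of $\phi$ at the origin. If $\phi(0)=0$, then $\phi\in W^{1,2}(\R)$ and $\omega(h)\le h\|\phi'\|_2$. In that case $(\Delta t)^3$ improves to $(\Delta t)^4$ in Eq.~\eqref{eq.main}.

Like that of \cite{UK}, our argument uses the product form of the excitation kernel and concerns only the first two moments. We have not revisited the separate estimates in \cite{UK} for the binned Poisson approximation, whose kernel comes from point evaluation rather than projection.

\appendix

\section{Proofs}\label{app.proofs}

\subsection{Proof of the first-order estimate}

\begin{lem}\label{lem.space}
For every bounded Borel function $w$ on $A$ and every $l\ge0$,
\[
\|G^lw-\tilde G^lw\|_\infty\le lL_yr\|w\|_1 .
\]
Moreover,
\[
|\Lambda(w)-\tilde\Lambda(w)|\le Cr\|w\|_1,\qquad |\Lambda(w)|+|\tilde\Lambda(w)|\le C\|w\|_1 .
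\]
\end{lem}
\begin{proof}
By Eq.~\eqref{eq.lip}, $Gw$ is Lipschitz with constant $L_y\|w\|_1$. Since $Q$ averages over sets of diameter at most $r$, we get $\|(G-\tilde G)w\|_\infty\le L_yr\|w\|_1$. Now
\[
G^l-\tilde G^l=\sum_{s=0}^{l-1}\tilde G^{\,l-1-s}(G-\tilde G)G^s,
\]
where $G$ contracts the $L^1$ norm and $\tilde G$ contracts the supremum norm. This proves the first bound. Multiplying it by $\alpha^l\|\mu\|_1$ and summing over $l$ gives the second. The third follows from the second, because $|\Lambda(w)|\le\|\mu\|_\infty\|w\|_1/(1-\alpha)$ and $r\le\diam A$.
\end{proof}

\subsection{Proofs of the second-order estimates}\label{app.second}

We compare the spatial factors, then the temporal factors, and then sum the series. The notation is that of Proposition~\ref{prop.moments}.

\begin{lem}\label{lem.W}
If $k=l+m\ge1$, then
\[
|W_{lm}|\le C|S_i||S_j|,\qquad |W_{lm}-\tilde W_{lm}|\le Ckr|S_i||S_j| .
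\]
\end{lem}
\begin{proof}
By symmetry we may assume that $m\ge1$. Then $G^mb$ and $\tilde G^mb$ are bounded by $\|Gb\|_\infty\le\|f\|_\infty|S_j|$, while $\|G^la\|_1\le|S_i|$. Put $w=G^la\cdot G^mb$ and $\tilde w=\tilde G^la\cdot\tilde G^mb$. We have $\|w\|_1\le C|S_i||S_j|$, and Lemma~\ref{lem.space} gives
\begin{align*}
\|w-\tilde w\|_1&\le\|G^la\|_1\|G^mb-\tilde G^mb\|_\infty+|A|\,\|G^la-\tilde G^la\|_\infty\|\tilde G^mb\|_\infty\\
&\le Ckr|S_i||S_j| .
\end{align*}
Since $W_{lm}=\Lambda(w)$ and $W_{lm}-\tilde W_{lm}=(\Lambda-\tilde\Lambda)(w)+\tilde\Lambda(w-\tilde w)$, both claims follow from Lemma~\ref{lem.space}.
\end{proof}

\begin{lem}\label{lem.T}
If $k=l+m\ge1$, then
\[
|\tilde T_{lm}|\le\|\phi\|_\infty\alpha^{k-1}h^2,\qquad
|T_{lm}-\tilde T_{lm}|\le(k-1)\alpha^{k-2}h^2\omega(h)^2,
\]
where the last expression is read as zero for $k=1$.
\end{lem}
\begin{proof}
For $g\in L^2(\R)$, the two-point formula for the variance on each bin gives
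\[
\|(I-P)g\|_2^2=\sum_n\frac1{2h}\int_{J_n}\int_{J_n}|g(t)-g(s)|^2\,ds\,dt
\le\frac1{2h}\int_{-h}^h\|g(\cdot+\tau)-g\|_2^2\,d\tau .
\]
Take $g=Bw$ with $B\in\{K,K^*\}$ and $w\in L^1(\R)$. Young's inequality gives $\|g(\cdot+\tau)-g\|_2\le\omega(h)\|w\|_1$ for $|\tau|\le h$, and so
\begin{equation}\label{eq.projection}
\|(I-P)Bw\|_2\le\omega(h)\|w\|_1 .
\end{equation}

Let $B_1=\dots=B_l=K^*$ and $B_{l+1}=\dots=B_k=K$. Since $P=P^*=P^2$, $Pu=u$ and $Pv=v$,
\[
T_{lm}=\langle u,B_1B_2\cdots B_kv\rangle,\qquad
\tilde T_{lm}=\langle u,B_1PB_2\cdots PB_kv\rangle .
\]
The first claim follows from $\|u\|_1=\|v\|_1=h$, on estimating $B_1$ from $L^1$ to $L^\infty$ and all other factors on $L^1$.

For the second claim, delete the projections one at a time, from left to right. As $I-P$ is an orthogonal projection,
\begin{align*}
T_{lm}-\tilde T_{lm}
&=\sum_{s=1}^{k-1}\bigl\langle u,B_1\cdots B_s(I-P)B_{s+1}PB_{s+2}\cdots PB_kv\bigr\rangle\\
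&=\sum_{s=1}^{k-1}\bigl\langle (I-P)B_s^*u_s,\,(I-P)B_{s+1}v_s\bigr\rangle ,
\end{align*}
where $u_s=B_{s-1}^*\cdots B_1^*u$ and $v_s=(PB_{s+2})\cdots(PB_k)v$, and empty products are the identity. Now $\|u_s\|_1\le\alpha^{s-1}h$ and $\|v_s\|_1\le\alpha^{k-s-1}h$. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq.projection}, each term has absolute value at most $\alpha^{k-2}h^2\omega(h)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cov}]
Subtract the two series in Proposition~\ref{prop.moments}. Since $T_{00}=\tilde T_{00}=h\delta_{p,0}$ and $ab=\delta_{i,j}a$, the term $(l,m)=(0,0)$ contributes exactly $\delta_{p,0}\delta_{i,j}\varepsilon_i$ to $D_{ij}(p)$. For the other terms, write
\[
T_{lm}W_{lm}-\tilde T_{lm}\tilde W_{lm}=(T_{lm}-\tilde T_{lm})W_{lm}+\tilde T_{lm}(W_{lm}-\tilde W_{lm}).
\]
There are $k+1$ pairs with $l+m=k$. By Lemmas~\ref{lem.W} and~\ref{lem.T}, these terms contribute at most
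\[
Ch^2|S_i||S_j|\Bigl(\omega(h)^2\sum_{k\ge2}(k+1)(k-1)\alpha^{k-2}+r\sum_{k\ge1}(k+1)k\alpha^{k-1}\Bigr)
\]
in absolute value. Both series converge because $\alpha<1$, which proves Eq.~\eqref{eq.bound}.

For $h\le1$, Eqs.~\eqref{eq.omega} and \eqref{eq.regular} give $\omega(h)^2=O(h)$ and $r=O(|S|^{1/q})$. This yields the second line of Eq.~\eqref{eq.main}. If $p=0$ and $i=j$, we add $|\varepsilon_i|\le Chr|S_i|$ from Theorem~\ref{thm.mean} and use $h^2|S_i|^2r\le|A|\,hr|S_i|$. This yields the first line.
\end{proof}

\section{Moments of the binned and coarse-grained processes}\label{app.moments}

\begin{proof}[Proof of Proposition~\ref{prop.moments}]
We begin with the Hawkes process. In this proof $u,v\in L^1\cap L^\infty(\R)$ are arbitrary nonnegative functions, and $a,b$ are arbitrary nonnegative bounded Borel functions on $A$. Put $N(u,a)=\sum_eu(t_e)a(x_e)$ and $\nu(a)=\langle\bar\lambda,a\rangle$, and write $M(u,a)$ for $M(g)$ with $g(t,x)=u(t)a(x)$. Integrating Eq.~\eqref{eq.intensity} against $g$ gives
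\begin{equation}\label{eq.recursion}
N(u,a)=\langle\mu,a\rangle\int u+N(Ku,Ga)+M(u,a),
\end{equation}
and Eq.~\eqref{eq.isometry} gives
\begin{equation}\label{eq.noise}
\begin{gathered}
\E[N(u,a)]=\nu(a)\int u,\qquad \E[M(u,a)]=0,\\
\E[M(u,a)M(v,b)]=\langle u,v\rangle\,\nu(ab).
\end{gathered}
\end{equation}

Taking expectations in Eq.~\eqref{eq.recursion} gives $\nu(a)=\langle\mu,a\rangle+\alpha\nu(Ga)$. After $L$ iterations the remainder is at most $\alpha^L\|a\|_\infty\nu(1)$, so $\nu=\Lambda$. This proves the formula for the mean.

Next, let $N^\circ=N-\E N$. Centering Eq.~\eqref{eq.recursion} and iterating, we obtain
\[
N^\circ(u,a)=\sum_{l=0}^{L-1}M(K^lu,G^la)+N^\circ(K^Lu,G^La).
\]
By Eq.~\eqref{eq.noise}, the last term has $L^1(\mathbb P)$ norm at most $2\alpha^L\|u\|_1\|a\|_\infty\nu(1)$, and the $l$-th summand has $L^2(\mathbb P)$ norm at most $\alpha^l\|u\|_2\|a\|_\infty\nu(1)^{1/2}$. Hence $N^\circ(u,a)=\sum_{l\ge0}M(K^lu,G^la)$, with absolute convergence in $L^2(\mathbb P)$. Multiplying two such series and applying Eq.~\eqref{eq.noise} gives the covariance formula.

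For the coarse-grained process, restrict to step functions $u=\sum_nu_n\bm 1_{J_n}$ and $a=\sum_ia_i\bm 1_{S_i}$, a class that $\tilde K$ and $\tilde G$ preserve. Put
\begin{gather*}
N(u,a)=\sum_{n,i}u_na_iX^\cg_{i,n},\qquad
M(u,a)=\sum_{n,i}u_na_i\,\Delta M_{i,n},\\
\nu(a)=\frac1h\sum_ia_i\E[X^\cg_{i,0}].
\end{gather*}
By Eq.~\eqref{eq.matrices}, the identity $X^\cg_{i,n}=\lambda_{i,n}+\Delta M_{i,n}$ gives Eq.~\eqref{eq.recursion} with $\tilde K,\tilde G$ in place of $K,G$. The vector $\Delta\bm M_n$ is $H_n$-measurable. Definition~\ref{dfn.cg} therefore shows that the variables $\Delta M_{i,n}$ are centered and pairwise uncorrelated, with variances $\E[\lambda_{i,n}]=\E[X^\cg_{i,n}]$. This gives Eq.~\eqref{eq.noise}. The two preceding paragraphs now apply word for word to $\tilde K$, $\tilde G$ and $\tilde\Lambda$.
\end{proof}

\end{document}
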